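\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\LS}{\operatorname{LS}}
\newcommand{\GS}{\operatorname{GS}}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Smooth Sensitivity in Exponential Selection:\\
Short Proofs of Failure and Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private selection asks for a high-scoring candidate from a public list when the scores depend on sensitive data.
The exponential mechanism answers with a sample from a Gibbs law.
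Nguyen and Vullikanti determined what happens when the temperature of this law is set by a $\beta$-smooth bound on local sensitivity.
No privacy guarantee holds uniformly in the number $m$ of candidates, but $(\eps,\delta)$-differential privacy is attainable once $\beta$ is of order $1/\log(m/\delta)$.

We give simpler proofs of both statements.
For the first, we choose a score on which the mechanism outputs independent coin flips whose bias reveals the temperature.
For the second, we use the fact that a change of temperature raises a Gibbs law to a power.
This yields a single pointwise inequality, and a stronger guarantee with the optimal coefficient of $\log(m/\delta)$.
We also derive the geometric and logarithmic selectors of the same paper from one inequality, without admissible envelopes.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A selection query consists of a private dataset $x$, a public range $\R$ of $m$ candidates, and a score $q(x,r)$ for each candidate.
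Answering $r$ costs the gap $g(x,r)=\max_s q(x,s)-q(x,r)$, also called the regret.
The exponential mechanism (EM)~\cite{MT07} achieves differential privacy (DP) by sampling with weights exponential in the score.
Its temperature, and with it the regret bound, is proportional to the worst-case sensitivity of $q$.

For numeric queries, the worst case can be replaced by a smooth upper bound $S(x)$ on the sensitivity at the actual dataset~\cite{NRS07}.
The same replacement in EM gives the \emph{direct rule}
\begin{equation}\label{eq:rule}
 p_x(r)\propto\exp\{\lambda u(x,r)/S(x)\}.
\end{equation}
Here $\lambda>0$ is public, $u$ is a score such as $q$ or $-g$, and $S$ is a finite positive $\beta$-smooth upper bound on the local sensitivity $\LS_u$.
Definitions are in Section~\ref{sec:prelims}.
The basic question is:
\emph{when is the direct rule private, and why does the number of candidates matter?}
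Nguyen and Vullikanti~\cite{NV26} answered it as follows.

\begin{theorem}[Range dependence of the direct rule; Theorems 4.3 and 7.5 of~\cite{NV26}]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\lambda,\beta>0$, $\eps_0<\infty$ and $0\le\delta_0<1$.
For some finite range and score $q$, the rule \eqref{eq:rule} with $u=q$ and the minimal smooth bound $S$ is not $(\eps_0,\delta_0)$-DP.
The violation occurs on an edge $x\sim y$ with $q(x,\cdot)=q(y,\cdot)$ and $S(y)=\e^\beta S(x)$.

\item[(b)] Let $u=-g$, $\lambda>0$ and $\beta\ge0$.
For $T\ge0$, write $C_\beta(T)=\e^\beta+(\e^\beta-1)T$ and $a_T=m\e^{-\lambda T}$.
Then \eqref{eq:rule} is
\[
 \bigl(2\lambda C_\beta(T),\ (1+\e^{\lambda C_\beta(T)})a_T\bigr)\text{-DP}.
\]
Given $\eps>0$ and $0<\delta<1$, it is $(\eps,\delta)$-DP under the calibration
\begin{equation}\label{eq:calibration}
 \ell=\log\frac{m(1+\e^{\eps/2})}{\delta},\qquad
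 \beta\le\log\Bigl(1+\frac{\eps}{4\ell}\Bigr),\qquad
 \lambda=\frac{\eps}{4\e^\beta}.
\end{equation}
\end{enumerate}
\end{theorem}

The paper~\cite{NV26} analyzes several mechanisms and does not label one result as its main theorem.
We take this pair, its impossibility theorem and the calibration that escapes it, as the main result.

\subsection{Contributions}

\begin{itemize}
\item We prove part (a) by applying the law of large numbers to the score ``number of ones in a bit string''.
The example is the same for all $\lambda$ and $\beta$, and its only parameter is the length of the string.

\item We prove part (b) by changing the temperature and the score in separate steps.
The argument works for every score $u$ and gives the stronger guarantee
\[
 \Bigl(2\lambda+(\e^\beta-1)\log\frac m\delta,\ \delta\Bigr)\text{-DP}
 \qquad\text{for all }0<\delta\le1.
\]

\item We obtain both pure-DP selectors of~\cite{NV26}, with their regret bounds, from one inequality for the normalized gap.
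\end{itemize}

For completeness, we also prove the private-upper-scale theorem and the smoothness lower bound of~\cite{NV26}.
Those two arguments are not new.
No proof below relies on a result of~\cite{NV26}.
Table~\ref{tab:map} compares the proofs that are new.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the original proofs and of the proofs given here.}
\label{tab:map}
\begin{tabularx}{\linewidth}{@{}l
>{\raggedright\arraybackslash}X
>{\raggedright\arraybackslash}X@{}}
\toprule
Result in~\cite{NV26} & Original proof & This paper\\
\midrule
Theorem 4.3
& Two score levels, with a multiplicity tuned between two exponential rates
& Coin flips with two different biases\\
Theorem 7.5
& Centering, a two-sided gap estimate, a split of the normalizer and a split of the event
& One likelihood ratio, followed by the ordinary EM bound\\
Theorems 7.3, 7.4
& The admissible-envelope theorem for one, derivative estimates for the other
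& Inequality \eqref{eq:affine} for both\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Structure of the paper}

Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:related} credits the ideas we use.
Theorem~\ref{thm:main}(a) is proved in Section~\ref{sec:failure}, and Theorem~\ref{thm:main}(b) in Section~\ref{sec:direct}.
Each of these two proofs needs only the preliminaries.
Section~\ref{sec:private-scale} treats privately released scales, Section~\ref{sec:transform} treats the pure-DP selectors, and Section~\ref{sec:lower} shows that the coefficient $\e^\beta-1$ is optimal.

\section{Preliminaries}
\label{sec:prelims}

We work in the model of~\cite{NV26}.
Datasets are the vertices of an undirected graph $(\X,\sim)$ with path distance $d$.
The range $\R$ has finite size $m\ge1$, and a score is a function $u:\X\times\R\to\mathbb R$.

\begin{definition}[Differential privacy]
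A mechanism with output laws $(p_x)_{x\in\X}$ is $(\eps,\delta)$-DP if $p_x(A)\le\e^\eps p_{x'}(A)+\delta$ for all $x\sim x'$ and all events $A$.
Pure $\eps$-DP is the case $\delta=0$.
\end{definition}

\textbf{Sensitivity.}
Put $\LS_u(x)=\sup_{x'\sim x}\|u(x,\cdot)-u(x',\cdot)\|_\infty$, with value $0$ at an isolated vertex, and put $\GS_u=\sup_x\LS_u(x)$.

\begin{definition}[Smooth upper bound~\cite{NRS07}]
For $\beta\ge0$, a function $S$ is a $\beta$-smooth upper bound on $\LS_u$ if $S\ge\LS_u$ and $S(x)\le\e^\beta S(x')$ whenever $x\sim x'$.
The minimal smooth bound is
\begin{equation}\label{eq:minimal}
 S(x)=\sup_{z:\,d(x,z)<\infty}\e^{-\beta d(x,z)}\LS_u(z).
\end{equation}
\end{definition}

\textbf{Gibbs laws.}
For a vector $v\in\mathbb R^\R$, let $\sigma_v(r)=\e^{v(r)}/\sum_s\e^{v(s)}$.
The next lemma is the textbook analysis of EM.
Its proof is recalled in Appendix~\ref{app:em}.

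\begin{lemma}[Ordinary EM bounds~\cite{MT07,DR14}]
\label{lem:em}
\leavevmode
\begin{enumerate}
\item[(i)] If $\|v-v'\|_\infty\le c$, then $\sigma_v(r)\le\e^{2c}\sigma_{v'}(r)$ for every $r$.
\item[(ii)] If $R\sim\sigma_v$ and $0<\rho<1$, then $\max_s v(s)-v(R)\le\log(m/\rho)$ with probability at least $1-\rho$.
\end{enumerate}
\end{lemma}

\section{Related work}
\label{sec:related}

Chaves et al.~\cite{CFPMM25} show that substituting smooth sensitivity into EM can violate pure DP.
Nguyen and Vullikanti~\cite{NV26} extend the failure to approximate DP and propose all the selectors considered here.
Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know.
We borrow the three-vertex path of their Proposition~4.2, where it is used against pure DP.
Separating two distributions by independent repetition is a standard idea from hypothesis testing.

Nissim, Raskhodnikova and Smith~\cite{NRS07} analyze additive noise in two steps, a dilation and a slide.
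The same two properties underlie the noisy-max selector of~\cite{CFPMM25}.
Our proof of part (b) follows this plan, but applies it to the law on the candidates, with no noise variable.
For Laplace noise on the line, Bun and Steinke~\cite{BS19} obtain a privacy bound containing the term $(\e^\beta-1)\log(1/\delta)$.
Theorem~\ref{thm:direct} is a categorical counterpart of that bound.
The description of a temperature change as a normalized power is well known; see, for example,~\cite{ML26}.

Farias et al.~\cite{Farias23} introduce local dampening, which is related to the ladder functions of Zhang et al.~\cite{Zhang15}.
The geometric selector of~\cite{NV26} is an instance of local dampening.
Section~\ref{sec:transform} keeps the idea that a neighbor moves the score by at most one rung of a ladder, and checks this directly.

Asi, Duchi and Talwar~\cite[Lemma 2.2]{ADT25} prove a conditional composition lemma which, applied to EM, already sharpens the private-upper-scale theorem of~\cite{NV26}.
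Section~\ref{sec:private-scale} proves this case by the truncation device familiar from basic composition~\cite{DR14}.

\section{Why a fixed smoothness fails}
\label{sec:failure}

Two neighbors can share any prescribed score vector and still have different temperatures.

\begin{observation}[Equal scores, unequal scales]
\label{obs:path}
On the path $x\sim y\sim z$, let $u(x,\cdot)=u(y,\cdot)=v$ and $\|u(z,\cdot)-v\|_\infty=1$.
Then $\LS_u$ takes the values $(0,1,1)$, so \eqref{eq:minimal} takes the values $(\e^{-\beta},1,1)$.
The direct rule therefore has $p_x=\sigma_{\e^\beta\lambda v}$ and $p_y=\sigma_{\lambda v}$.
\end{observation}

It remains to choose $v$ so that one sample reveals the temperature.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In Observation~\ref{obs:path}, take $u=q$, $\R=\{0,1\}^n$, $v(r)=r_1+\dots+r_n$ and $q(z,\cdot)=v+1$.
Since $\e^{cv(r)}=\prod_i\e^{cr_i}$, a sample from $\sigma_{cv}$ consists of $n$ independent bits of mean $\e^c/(1+\e^c)$.
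This mean does not depend on $n$, and it is strictly larger for $p_x$ than for $p_y$.
Let $A$ be the event that the fraction of ones is below the midpoint of the two means.
By the weak law of large numbers, $p_y(A)\to1$ and $p_x(A)\to0$.
Hence $p_y(A)>\e^{\eps_0}p_x(A)+\delta_0$ for large $n$.
\end{proof}

\section{Private upper scales}
\label{sec:private-scale}

Since the output may reveal the scale, one remedy is to make the scale itself private.
Let $K$ be an $(\eps_t,\delta_t)$-DP mechanism whose output $B>0$ satisfies $\Pr_{B\sim K_x}[B<\LS_q(x)]\le\eta$ for every $x$.
Given $B=b$, draw $R$ from $Q_x^b=\sigma_{\eps_s q(x,\cdot)/(2b)}$.

\begin{theorem}[Selection at a private scale~\cite{ADT25,NV26}]
The pair $(B,R)$ is $(\eps_t+\eps_s,\delta_t+\eta)$-DP.
Given $B=b$, the regret is at most $(2b/\eps_s)\log(m/\rho)$ with probability at least $1-\rho$.
\end{theorem}

\begin{proof}
Fix $x\sim x'$ and an event $E$ with sections $E_b$, and put $f(b)=\min\{1,\e^{\eps_s}Q_{x'}^b(E_b)\}$.
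Lemma~\ref{lem:em}(i) gives $Q_x^b(E_b)\le f(b)$ whenever $b\ge\LS_q(x)$.
Thus
\[
 \Pr\nolimits_x[E]\le\eta+\int f\,dK_x
 \le\eta+\delta_t+\e^{\eps_t}\int f\,dK_{x'}
 \le\eta+\delta_t+\e^{\eps_t+\eps_s}\Pr\nolimits_{x'}[E].
\]
The middle step integrates the DP inequality for the events $\{f>s\}$ over $s\in[0,1]$.
The regret bound is Lemma~\ref{lem:em}(ii).
\end{proof}

This implies Theorem~5.2 of~\cite{NV26}, whose additive term is $\min\{\e^{\eps_s}\delta_t+\eta,\ \delta_t+\e^{\eps_t}\eta,\ 1\}$.

\section{Smooth sensitivity}
\label{sec:smooth}

\subsection{Direct calibration}
\label{sec:direct}

Section~\ref{sec:failure} locates the leak in the change of temperature.
We first bound this change with the score held fixed.

\begin{lemma}[Change of temperature]
\label{lem:temperature}
For $v\in\mathbb R^\R$, $\theta>0$, $0<\delta\le1$ and $r\in\R$,
\[
 \sigma_v(r)\le(m/\delta)^{|\theta-1|}\,\sigma_{\theta v}(r)+\delta/m.
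\]
\end{lemma}

\begin{proof}
Write $p=\sigma_v$.
We may assume $p(r)>\delta/m$.
Since $\sigma_{\theta v}$ is proportional to $p^\theta$,
\[
 \frac{p(r)}{\sigma_{\theta v}(r)}=p(r)^{1-\theta}\cdot\sum_s p(s)^\theta .
\]
If $\theta\ge1$, the first factor is at most $(m/\delta)^{\theta-1}$ and the sum is at most $1$.
If $\theta\le1$, the first factor is at most $1$ and, by concavity, the sum is at most $m^{1-\theta}\le(m/\delta)^{1-\theta}$.
\end{proof}

Once the two temperatures agree, the ordinary EM bound applies.

\begin{theorem}[Privacy of the direct rule]
\label{thm:direct}
For every score $u$ and every $0<\delta\le1$, the rule \eqref{eq:rule} is
$\bigl(2\lambda+(\e^\beta-1)\log(m/\delta),\ \delta\bigr)$-DP.
\end{theorem}

\begin{proof}
Fix $x\sim x'$.
Put $v=\lambda u(x,\cdot)/S(x)$ and $\theta=S(x)/S(x')\in[\e^{-\beta},\e^\beta]$, so that $|\theta-1|\le\e^\beta-1$.
Because $S(x')\ge\LS_u(x')$, the vector $\theta v=\lambda u(x,\cdot)/S(x')$ is within $\lambda$ of $\lambda u(x',\cdot)/S(x')$ in every coordinate.
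Hence $\sigma_{\theta v}\le\e^{2\lambda}p_{x'}$ by Lemma~\ref{lem:em}(i), and Lemma~\ref{lem:temperature} gives
\[
 p_x(r)\le(m/\delta)^{\e^\beta-1}\,\e^{2\lambda}\,p_{x'}(r)+\delta/m.
\]
Sum over the at most $m$ candidates in an event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The first claim is trivial if $a_T>1$.
Otherwise, Theorem~\ref{thm:direct} with $\delta=a_T$ gives $(2\lambda+(\e^\beta-1)\lambda T,\ a_T)$-DP, and neither parameter exceeds the claimed one.
Under \eqref{eq:calibration}, we have $2\lambda\le\eps/2$ and $(\e^\beta-1)\log(m/\delta)\le(\e^\beta-1)\ell\le\eps/4$.
So the rule is even $(3\eps/4,\delta)$-DP.
\end{proof}

\textbf{Regret.}
For $u=q$ or $u=-g$, Lemma~\ref{lem:em}(ii) bounds the regret by $S(x)\log(m/\rho)/\lambda$ with probability at least $1-\rho$.
Our proof never centers the score.
A smooth bound on $\LS_q$ can therefore be used as it is, without doubling it to cover $\LS_g$.

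\subsection{Geometric and logarithmic transformations}
\label{sec:transform}

Let $S_g$ be a finite positive $\beta$-smooth upper bound on $\LS_g$, and put $z_x(r)=g(x,r)/S_g(x)$.
On every edge $x\sim x'$,
\begin{equation}\label{eq:affine}
 z_{x'}(r)\le\frac{S_g(x')+g(x,r)}{S_g(x')}\le1+\e^\beta z_x(r).
\end{equation}
For pure DP, it suffices to measure $z$ in a coordinate in which the map $z\mapsto1+\e^\beta z$ moves points a bounded distance.

\begin{theorem}[Transformed-gap selection]
\label{thm:transform}
Let $F$ be an increasing bijection of $[0,\infty)$, and let $\Delta>0$ satisfy
\begin{equation}\label{eq:step}
 F(t+\Delta)\ge1+\e^\beta F(t)\qquad(t\ge0).
\end{equation}
Then $h(x,r)=-F^{-1}(z_x(r))$ has the same maximizers as $q$, and $\GS_h\le\Delta$.
Sampling with weights $\exp\{\eps h(x,r)/(2\Delta)\}$ is pure $\eps$-DP.
With probability at least $1-\rho$, its regret is at most $S_g(x)F\bigl(\frac{2\Delta}{\eps}\log\frac m\rho\bigr)$.
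\end{theorem}

\begin{proof}
If $z_x(r)=F(t)$ and $x'\sim x$, then $z_{x'}(r)\le F(t+\Delta)$ by \eqref{eq:affine} and \eqref{eq:step}.
Thus $h(x',r)\ge h(x,r)-\Delta$, and $\GS_h\le\Delta$ by symmetry.
Also $h\le0$, with equality exactly where $g=0$.
Privacy and regret now follow from Lemma~\ref{lem:em}, since $g=S_g\,F(-h)$.
\end{proof}

\textbf{The geometric selector.}
Let $F$ interpolate the values $F(k)=\sum_{j=0}^{k-1}\e^{\beta j}$, $k=0,1,\dots$, linearly.
The identity $F(t+1)=1+\e^\beta F(t)$ holds at integers, and hence between them, so $\Delta=1$ is allowed.
Take $S_g=2\max\{S,s_0\}$, where $s_0>0$ and $S$ is a finite $\beta$-smooth upper bound on $\LS_q$.
This choice is valid because $\LS_g\le2\LS_q$.
The result is Theorem~7.3 of~\cite{NV26}, whose function $C_x$ equals $S_g(x)F$.
Its explicit regret bound follows from $F(t)\le F(\lceil t\rceil)$.

\textbf{The logarithmic selector.}
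For $c>0$, let $F(t)=c(\e^{t/c}-1)$, so that $h(x,r)=-c\log(1+z_x(r)/c)$.
Here $F(t+\Delta)=F(\Delta)+\e^{\Delta/c}F(t)$ and $F(\Delta)\ge\Delta$.
Hence every $\Delta\ge\max\{1,c\beta\}$ is allowed.
The choice $\Delta=1+c\beta$ is Theorem~7.4 of~\cite{NV26}.

\section{Lower bounds}
\label{sec:lower}

To see how much Theorem~\ref{thm:direct} can lose, we compare it with the quantitative converse of~\cite{NV26}.
The proof below uses their two-level score and their choice of parameters, placed on the three-vertex path.

\begin{theorem}[Necessary smoothness; Theorem 8.2 of~\cite{NV26}]
Let $\lambda>0$, $m\ge3$ and $0<\delta_0\le1/4$.
Suppose that \eqref{eq:rule}, with $u=-g$ and the minimal smooth bound, is $(\eps_0,\delta_0)$-DP for every score on $m$ candidates for which that bound is finite and positive.
Then
\[
 (\e^\beta-1)\log\frac{(m-1)(1-2\delta_0)}{2\delta_0}
 \le\log\frac{2(\e^{\eps_0}-\delta_0)}{1-2\delta_0}.
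\]
\end{theorem}

\begin{proof}
Put $\omega=2\delta_0/(1-2\delta_0)\le1$ and $t=\log((m-1)/\omega)>0$.
In Observation~\ref{obs:path}, take $v=(0,-t/\lambda,\dots,-t/\lambda)$, and lower one negative entry by $1$ at $z$.
The maximum score is $0$ at all three vertices, so this score equals its own negated gap.
Let $A$ be the set of the last $m-1$ candidates.
The odds of $A$ are $(m-1)\e^{-t}=\omega$ under $p_y$, and $\omega\e^{-(\e^\beta-1)t}$ under $p_x$.
Thus $p_y(A)=2\delta_0$, and privacy forces $p_x(A)\ge\e^{-\eps_0}\delta_0$.
In terms of odds, this reads $\omega\e^{-(\e^\beta-1)t}\ge\delta_0/(\e^{\eps_0}-\delta_0)$, which is the claim.
\end{proof}

Let $\eps^*$ be the least $\eps_0$ for which this uniform guarantee holds.
Using $m-1\ge2m/3$ and $1-2\delta_0\ge1/2$ on the left, and Theorem~\ref{thm:direct} on the right, we get
\[
 (\e^\beta-1)\log\frac{m}{6\delta_0}-\log4
 \ \le\ \eps^*\ \le\
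 (\e^\beta-1)\log\frac m{\delta_0}+2\lambda.
\]
The two bounds differ by a quantity independent of $m$ and $\delta_0$, so the coefficient $\e^\beta-1$ is exact.
The guarantee in Theorem~\ref{thm:main}(b) has at least twice this coefficient.

\section{Conclusions}

The direct rule differs from ordinary EM only by a change of temperature between neighbors.
On a large product range, a single sample detects this change.
On $m$ candidates, the change adds at most $(\e^\beta-1)\log(m/\delta)$ to the privacy loss, outside an event of probability at most $\delta$.
These two facts give the impossibility theorem and the range-dependent calibration of~\cite{NV26} at full strength.

\appendix
\section{Proof of the ordinary EM bounds}
\label{app:em}

\begin{proof}[Proof of Lemma~\ref{lem:em}]
For (i), divide $\e^{v(r)}\le\e^c\e^{v'(r)}$ by $\sum_s\e^{v(s)}\ge\e^{-c}\sum_s\e^{v'(s)}$.
For (ii), note that $\sigma_v(r)\le\e^{v(r)-\max_s v(s)}$.
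Each of the at most $m$ candidates violating the bound therefore has probability below $\rho/m$.
\end{proof}

\end{document}
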